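# Periodic Data Order Keeps Interleaved Momentum as Stable and as Fast as Gradient Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient accumulation (GA) holds the parameters fixed while it processes $K$ micro-batches. The Periodical Moving Average (PMA) of Liu et al. [2025], like ordinary stochastic momentum, moves them after every micro-batch. We ask whether this interleaving can destroy the stability or acceleration that GA would have had, and answer the question for convex quadratic losses.

If the micro-batches recur in a fixed order, every periodic one-buffer momentum schedule has exactly the worst-case stability threshold of GA. The micro-batch Hessians may be arbitrarily different and need not commute. Acceleration survives too: heavy-ball SGD at batch size one contracts by $e^{-2/\sqrt\kappa}$ per pass, where $\kappa$ is the condition number of the average Hessian.

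Reshuffling breaks this. The optimally tuned method then needs $\Theta(\kappa^{2/3})$ passes per constant-factor reduction of the error, compared with $\Theta(\sqrt\kappa)$ in a fixed order and $\Theta(\kappa)$ with replacement.

## 1 INTRODUCTION

When a batch does not fit in memory, its gradient is assembled from micro-batches. GA waits for all of them before updating. Liu et al. [2025] propose to use the waiting time: PMA averages the gradients of a period uniformly and takes a small step after each one. They identify a risk, which they call *trajectory deviation*, since later gradients are no longer evaluated where GA would evaluate them. Their regret analysis does not determine when this deviation is harmful.

There is reason to expect harm. One micro-batch can be $K$ times sharper than the average. Momentum also turns the optimizer into a weakly damped oscillator, and periodic changes in curvature can drive such an oscillator into resonance [Banman et al., 2022].

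We show that no such instability occurs at learning rates that GA tolerates, provided the data order is also periodic. Table 1 gives the consequence for heavy-ball SGD (SGDM).

| Method | Data order | Passes |
|---|---|---|
| GA with momentum | any permutations | $\Theta(\sqrt\kappa)$ [Polyak, 1964] |
| SGDM | with replacement | $\Theta(\kappa)$ [cf. Kidambi et al., 2018] |
| SGDM | random reshuffling | $\Theta(\kappa^{2/3})$, **this paper** |
| SGDM | any fixed order | $\Theta(\sqrt\kappa)$, **this paper** |

Table 1: Worst-case asymptotic number of passes per constant-factor contraction, under optimal tuning. Constants do not depend on the dimension or on $K\ge2$.

We make three contributions.

- We determine the exact worst-case stability threshold of every periodic one-buffer schedule in a fixed order (Theorem 1).
- We prove an accelerated rate in that order, with an explicit bound that is free of $K$ and the dimension (Theorem 2).
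- We prove matching upper and lower bounds under reshuffling (Theorem 3). Shuffling once is therefore polynomially faster for SGDM than shuffling on every pass.

## 2 PRELIMINARIES

### 2.1 BACKGROUND: PERIODIC MOMENTUM

Let $f_0,\dots,f_{K-1}$ be quadratics on $\mathbb R^d$ with Hessians $H_i\succeq0$. Assume

$$\mu I\preceq \bar H:=\frac1K\sum_iH_i\preceq LI,\qquad \mu>0,\qquad\kappa=L/\mu.$$

At step $t$, with $\tau=t\bmod K$, the optimizer performs

$$m_t=b_\tau m_{t-1}+a_\tau\nabla f_{i_t}(x_t),\qquad x_{t+1}=x_t-\eta_\tau m_t. \tag{1}$$

A *schedule* consists of $a_\tau,b_\tau>0$ and $\eta_\tau\ge0$, with some $\eta_\tau>0$ and $\beta:=\prod_\tau b_\tau<1$. Write $\ell=\log(1/\beta)$.

We consider three data orders. A *fixed order* repeats one arbitrary permutation. *Random reshuffling* draws an independent uniform permutation in each period. *Sampling with replacement* draws every index independently and uniformly.

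The difference of two runs obeys (1) without the linear terms of the losses, so we take $\nabla f_i(x)=H_ix$. If the losses share a minimizer, $x$ is the optimization error. Let $M_n$ be the matrix by which period $n$ acts on $(x,m)$. The *contraction factor* is

$$\rho=\limsup_{n\to\infty}\big(\mathbb E\|M_n\cdots M_1\|^2\big)^{1/(2n)}.$$

In a fixed order, it is the spectral radius of the period matrix.

### 2.2 THE BASELINE: GRADIENT ACCUMULATION

GA with momentum $\beta$ is the heavy-ball method on $\bar H$. Let $\Gamma$ be its effective learning rate, meaning its long-run displacement per period under a constant unit gradient. For an eigenvalue $q$ of $\Gamma\bar H$, the characteristic polynomial is

$$(\zeta-1)(\zeta-\beta)+(1-\beta)q\zeta. \tag{2}$$

Its roots lie in the open unit disc exactly when $0<q<2(1+\beta)/(1-\beta)$. Both have modulus $\sqrt\beta$ exactly when $\tanh(\ell/4)\le q\le\coth(\ell/4)$.

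### 2.3 THE QUESTION

*How much of these two intervals survives when the parameters move during the period?* The period matrix now contains products of noncommuting Hessians, so the problem no longer splits into scalar ones.

## 3 METHODOLOGY: A NORMAL FORM FOR PERIODIC MOMENTUM

### 3.1 HIGH-LEVEL IDEA

We measure time by how much of the pending displacement has been carried out. On this clock, every schedule becomes the same damped particle, which receives one kick per micro-batch. A schedule only chooses the strength and timing of the kicks.

### 3.2 DETAILED CONSTRUCTION

Extend the coefficients periodically and define

$$r_t=\sum_{j\ge t}\eta_j\,b_{t+1}\cdots b_j,\qquad w_t=a_tr_t,\qquad \Gamma=\sum_{\tau=0}^{K-1}w_\tau .$$

Thus $w_t$ is the total weight with which gradient $t$ is eventually applied. Since $r_t=\eta_t+b_{t+1}r_{t+1}$, the rule

$$s_0=0,\qquad e^{-(s_{t+1}-s_t)}=b_{t+1}r_{t+1}/r_t$$

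defines nondecreasing times with $s_K=\ell$. Put $Q_t=w_tH_{i_t}$ and $Q=\sum_{\tau<K}Q_\tau$.

**Lemma 1.** *The iterates satisfy $x_t=x(s_t)$ for a continuous curve $x(u)$ that solves $x''+x'=0$ between the times $s_t$. At each $s_t$, its derivative jumps by $-Q_tx(s_t)$.*

*Proof.* Set $z_t=x_t-b_tr_tm_{t-1}$. Then

$$z_{t+1}=x_t-r_tm_t=z_t-Q_tx_t,\qquad x_{t+1}-z_{t+1}=e^{-(s_{t+1}-s_t)}(x_t-z_{t+1}).$$

So $z$ receives a kick, after which $x$ follows $x'=z-x$ with $z$ constant. ∎

Simultaneous kicks add. The initial state of a period is taken before its $K$ kicks, and the final state after them. At these boundaries, $(x,m)\mapsto(x,x')$ is a fixed invertible linear map.

One special case recurs below. Suppose $d=1$ and the period has a single nonzero kick, of strength $q$ at time $s$. In the coordinates $(z,x-z)$, the period matrix is

$$\begin{pmatrix}1-q&-qe^{-s}\\ q\beta e^{s}&\beta(1+q)\end{pmatrix}. \tag{3}$$

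Its characteristic polynomial is (2), whatever $s$ is.

Finally, let $\sigma$ equal $s_\tau$ with probability $w_\tau/\Gamma$. We call $\nu=\operatorname{Var}(\sigma)/\ell^2$ the *spread* of the schedule.

### 3.3 CASE STUDY

**SGDM.** Take $a_\tau=1$, $b_\tau=b$ and $\eta_\tau=\eta$. When each micro-batch appears once per period,

$$\beta=b^K,\qquad \Gamma=\frac{K\eta}{1-b},\qquad Q=\Gamma\bar H,\qquad s_\tau=\frac{\tau\ell}K.$$

For $K\ge2$, its spread is $(1-K^{-2})/12\ge1/16$.

**PMA.** Take the first-moment rule in Section 3.2.1 of Liu et al. [2025] and multiply the buffer at step $\tau$ by $\tau+1$. This gives $b_0=\beta$, $b_\tau=1$ for $\tau>0$, and $a_\tau=1-\beta$, with all $\eta_\tau>0$. Hence

$$w_\tau=\beta\sum_{j<K}\eta_j+(1-\beta)\sum_{\tau\le j<K}\eta_j\in[\beta w_0,w_0],\qquad e^{-s_\tau}=w_\tau/w_0. \tag{4}$$

A frozen Adam preconditioner $D$ is covered by replacing $H_i$ with $D^{1/2}H_iD^{1/2}$.

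**GA.** Use the same buffer, with only $\eta_{K-1}$ nonzero. Then $Q=\Gamma\bar H$ and all kicks are simultaneous, so $\nu=0$.

## 4 THEORETICAL ANALYSIS

The proofs are in Appendices A–D.

### 4.1 STABILITY

**Theorem 1.** *For every schedule and every fixed order,*

$$0\prec Q\prec\frac{2(1+\beta)}{1-\beta}\,I\quad\Longrightarrow\quad\rho<1.$$

*For every schedule, the constant is best possible.*

No bound on an individual Hessian is assumed beyond what the bound on $Q$ implies. For SGDM in a fixed order, the exact condition for stability on all instances is

$$\eta L<\frac{2(1-b)(1+b^K)}{K(1-b^K)}.$$

The right side tends to the positive limit $4/K^2$ as $b\to1$.

### 4.2 ACCELERATION

**Theorem 2.** *Consider any schedule in a fixed order, and put $U=\coth(\ell/4)$. Suppose that for some $\Delta>0$,*

$$(\ell/4+\Delta)I\preceq Q\preceq(U-\Delta)I.$$

*Then all $2d$ eigenvalues of the period matrix have modulus exactly $\sqrt\beta$. If $m_{-1}=0$, then*

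$$\|x_{nK}\|\le\frac{6U}{\Delta}\,\beta^{n/2}\|x_0\|\qquad(n\ge0).$$

Compared with GA, only the lower endpoint changes, from $\tanh(\ell/4)$ to $\ell/4$.

For example, run SGDM with $\ell=2/\sqrt\kappa$ and $\Gamma=1/\sqrt{\mu L}$. We may take $\Delta=1/(2\sqrt\kappa)$, and $2\sqrt\kappa\le U\le\frac{13}6\sqrt\kappa$. Therefore

$$\|x_{nK}\|\le26\,\kappa\,e^{-n/\sqrt\kappa}\|x_0\|.$$

PMA also accelerates. By (4), the spectrum of $Q$ lies in an interval with endpoint ratio $\kappa/\beta$. For $\ell=1/\sqrt\kappa$, a common scaling of the learning rates places that interval inside $(\ell/4,U)$.

### 4.3 THE COST OF RESHUFFLING

For each data order, let $\rho^\star$ be the infimum, over SGDM parameters $\eta>0$ and $b\in[0,1)$, of the worst contraction factor over the instances of Section 2.1.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $K\ge2$ and $\kappa\ge1$,*

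$$\begin{aligned}
\frac{\sqrt\kappa-1}{\sqrt\kappa+1}&\le\rho^\star_{\rm fixed}\le \exp(-2\kappa^{-1/2}),\\
1-11\kappa^{-2/3}&\le\rho^\star_{\rm reshuffled}\le\exp(-c\kappa^{-2/3}),\\
1-20\kappa^{-1}&\le\rho^\star_{\rm replacement}\le\exp(-\kappa^{-1}/2).
\end{aligned}$$

*The first lower bound holds for every schedule. Under reshuffling, every schedule with $\nu>0$ has an instance on which*

$$1-\rho\le\begin{cases}35/\kappa,&\beta\le1/2,\\ \big(50/(\nu\kappa^2)\big)^{1/3},&\beta>1/2.\end{cases} \tag{5}$$

The third line is a known phenomenon, included so that all three orders are compared on one class.

Bound (5) also applies to PMA. Fix $K\ge2$ and the ratios of its learning rates. By (4), $\nu$ is positive and continuous for $\beta\in[1/2,1)$. It has a positive limit as $\beta\to1$, because $s_\tau/\ell\to\sum_{j<\tau}\eta_j/\sum_j\eta_j$. So under reshuffling, no tuning of its momentum and base learning rate beats order $\kappa^{2/3}$.

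### 4.4 THE BEST CASE

In the worst case, interleaving in a fixed order neither raises nor lowers the stability threshold. It can raise the threshold when the micro-batches agree. For a given schedule, let $q^\star$ be the largest number such that $\rho\le1$ whenever all $H_i$ equal one scalar $\lambda$ with $0\le\Gamma\lambda\le q^\star$.

**Proposition 4.** *Every schedule satisfies*

$$\frac{2(1+\beta)}{1-\beta}\le q^\star\le K^2\,\frac{2(1+\beta)}{1-\beta}.$$

*GA attains the lower bound. The upper bound is attained by constant $\eta_\tau$ with $b_0=\beta$, $a_0=(1+\beta)/2$, and $a_\tau=b_\tau=1$ for $\tau>0$.*

This maximizer uses PMA's uniform weights, apart from one endpoint correction. Its step is constant on the running *sum*, so the learning rate on the running mean increases linearly within the period.

## 5 A WORKED EXAMPLE

Take SGDM with $K=2$ and $\beta=0.9$, and let the scalar Hessians be $2\lambda$ and $0$.

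- In a fixed order, it is stable exactly when $0<\Gamma\lambda<38$, as GA is.
- Under reshuffling, the expected period matrix has determinant $\beta\big(1+(\Gamma\lambda)^2\sinh^2(\ell/4)\big)$. It is unstable once $\Gamma\lambda\ge12.7$.
- With replacement, stability requires $\Gamma\lambda<4$, by Appendix C.4.

Each coordinate of a least-squares problem with two orthogonal data points has this form. At $\Gamma\lambda=20$, repeating either permutation converges, while choosing between them at random diverges in mean square.

## 6 RELATED WORK

**Stochastic Momentum.** Kidambi et al. [2018] show that heavy ball can fail to accelerate with independent single samples. Bollapragada et al. [2022] recover acceleration on quadratics with sufficiently large independent batches. Garg and Dereziński [2026] and Morwani et al. [2026] further study the role of batch size. Theorem 2 has no batch-size condition.

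**Shuffling.** Tran et al. [2021] and Qiu and Milzarek [2024] analyze shuffled momentum on more general losses, using small steps. Tran et al. [2022] apply Nesterov extrapolation once per pass. Yun et al. [2021] ask whether shuffling once can outperform reshuffling for plain SGD on quadratics. We know of no earlier exact worst-case threshold for fixed-order SGDM, nor of the separation in Theorem 3.

**Periodic Systems.** Banman et al. [2022] connect momentum under covariate shift with parametric resonance. Goujaud et al. [2022] study cyclic step sizes for a single Hessian.

Theorem 1 is a damped matrix analogue of Lyapunov's stability test for Hill's equation. Krein developed the undamped matrix theory [see Yakubovich and Starzhinskii, 1975]. Once the normal form is available, the eigenvalue assertion of Theorem 2 is an instance of his central stability zone; we give a direct proof with explicit constants. Theorem 1 also covers modes on both sides of that zone and needs a different argument, which uses a frequency-domain multiplier in the spirit of Popov's criterion.

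The variable $z_t$ is the standard iterate-averaging form of momentum [e.g., Sebbouh et al., 2021]. Proposition 4 adapts the classical Markov-inequality argument for Runge–Kutta–Chebyshev methods.

## 7 CONCLUSION

On convex quadratics, the cost of updating during an accumulation period depends on the data order. A periodic order preserves GA's worst-case stability threshold and its square-root acceleration. Reshuffling makes the kick times random, which raises the optimal exponent of $\kappa$ for SGDM from $1/2$ to $2/3$.

## LIMITATIONS

We treat linear updates on convex quadratics, with one period per pass. Changing Adam preconditioners and Lion's sign operation are not covered, and we report no experiments. Outside quadratics, even full-batch heavy ball can fail to accelerate [Goujaud et al., 2023].

If the losses have no common minimizer, $\rho$ measures how fast the initial state is forgotten. A stable fixed-order run then converges to a periodic orbit, which need not contain the minimizer.

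## A PROOF OF THEOREM 1

Let $\Lambda=\|Q\|$. The hypothesis says $\Lambda\tanh(\ell/2)<2$. We first exclude eigenvalues on the unit circle.

Suppose $e^{i\varphi}$ is an eigenvalue. By conjugation, take $\varphi\in[0,\pi]$. Lemma 1 gives a nonzero complex solution with $x(u+\ell)=e^{i\varphi}x(u)$. It is continuous and piecewise smooth, so it has an absolutely convergent expansion

$$x(u)=\sum_{k\in\mathbb Z}\hat x_ke^{i\omega_ku},\qquad\omega_k=\frac{\varphi+2\pi k}{\ell}.$$

Define

$$F_k=\sum_\tau e^{-i\omega_ks_\tau}Q_\tau x(s_\tau),\qquad N=\sum_\tau x(s_\tau)^*Q_\tau x(s_\tau)=\sum_kF_k^*\hat x_k.$$

Taking Fourier coefficients in the equation of motion gives

$$(\omega_k^2-i\omega_k)\hat x_k=F_k/\ell. \tag{6}$$

For every unit vector $v$, Cauchy–Schwarz gives $|v^*F_k|^2\le(v^*Qv)N$. Hence

$$\|F_k\|^2\le\Lambda N. \tag{7}$$

Also $N>0$. Otherwise (6) and (7) would make $x$ a nonzero constant, and then $N=x^*Qx>0$.

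**Case $\varphi>0$.** By (6),

$$N=\frac1\ell\sum_k\|F_k\|^2\,\frac{1+i/\omega_k}{1+\omega_k^2}.$$

The imaginary part vanishes, so we may subtract any real multiple of it from the real part. Choose the multiplier $\alpha=\sin\varphi/\sinh\ell$:

$$N=\frac1\ell\sum_k\|F_k\|^2\,\frac{1-\alpha/\omega_k}{1+\omega_k^2}. \tag{8}$$

All coefficients are nonnegative, because $0\le\alpha\le\varphi/\ell\le|\omega_k|$.

To sum them, use $(\omega^2-i\omega)^{-1}=i\big(\omega^{-1}-(\omega-i)^{-1}\big)$ and the symmetric sum $\sum_k(\theta+2\pi k)^{-1}=\frac12\cot(\theta/2)$. These give

$$\frac1\ell\sum_k\frac{1+i/\omega_k}{1+\omega_k^2}
=\frac{\sinh\ell+i\cot(\varphi/2)(\cosh\ell-1)}{2(\cosh\ell-\cos\varphi)}.$$

Therefore

$$\frac1\ell\sum_k\frac{1-\alpha/\omega_k}{1+\omega_k^2}
=\frac{\sinh\ell-(1+\cos\varphi)\tanh(\ell/2)}{2(\cosh\ell-\cos\varphi)}
=\tfrac12\tanh(\ell/2).$$

Now (7) and (8) give $N\le\frac12\Lambda\tanh(\ell/2)N<N$, a contradiction.

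**Case $\varphi=0$.** Equation (6) forces $F_0=0$. Taking real parts,

$$N=\frac1\ell\sum_{k\ne0}\frac{\|F_k\|^2}{1+\omega_k^2}\le\Lambda N\Big(\tfrac12\coth(\ell/2)-\frac1\ell\Big).$$

Since $\frac12\coth(\ell/2)-\frac12\tanh(\ell/2)=1/\sinh\ell\le1/\ell$, we reach the same contradiction.

**Continuation.** Replace each $Q_\tau$ by $\theta Q_\tau$. We have shown that no eigenvalue lies on the unit circle for $0<\theta\le1$.

In the coordinates $(z,x-z)$, the period matrix is $\operatorname{diag}(I,\beta I)+O(\theta)$, and its upper left block is $I-\theta Q+O(\theta^2)$. By first-order perturbation of a semisimple eigenvalue, $d$ eigenvalues equal $1-\theta\lambda_j(Q)+o(\theta)$. The other $d$ tend to $\beta$. So all eigenvalues lie inside the unit disc for small $\theta>0$, and by continuity also for $\theta=1$.

**Sharpness.** Put all the curvature in one micro-batch. At $q=2(1+\beta)/(1-\beta)$, matrix (3) has eigenvalue $-1$. For larger $q$ it has an eigenvalue below $-1$. ∎

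## B PROOF OF THEOREM 2

**A conserved quantity.** Put $y(u)=e^{u/2}x(u)$ and $p=y'$. Between kicks, $y''=y/4$. At $s_\tau$, $p$ jumps by $-Q_\tau y$. Since $Q_\tau$ is symmetric, both operations preserve

$$\Omega\big((y,p),(\tilde y,\tilde p)\big)=y\cdot\tilde p-p\cdot\tilde y.$$

Let $S$ be the period map on $(y,p)$. It is similar to $\beta^{-1/2}M_1$. If $Y_n=(y_n,p_n)$ is the state after $n$ periods, then

$$E=\Omega(SY_n,Y_n)=y_{n+1}\cdot p_n-p_{n+1}\cdot y_n$$

does not depend on $n$.

**An identity for $E$.** For real continuous piecewise smooth $h$ on $[0,\ell]$, define

$$B(h)=\int_0^\ell\Big(\|h'\|^2+\tfrac14\|h\|^2\Big)du,\qquad A(h)=B(h)-\sum_\tau h(s_\tau)^\top Q_\tau h(s_\tau).$$

Integration by parts gives, for the associated bilinear form,

$$A(y,h)=p_1\cdot h(\ell)-p_0\cdot h(0). \tag{9}$$

Let $\bar y=(y_0+y_1)/2$, viewed as a constant function, and put $h=y-\bar y$. By (9), $A(y)-2A(y,\bar y)=E$. Hence

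$$E=A(h)+\bar y^\top\big(Q-\tfrac\ell4I\big)\bar y. \tag{10}$$

**Positivity.** Since $h(\ell)=-h(0)$, we can expand $h$ in the frequencies $\omega_k=(2k+1)\pi/\ell$. Cauchy–Schwarz and Parseval give

$$\Big(\sum_k\|\hat h_k\|\Big)^2\le B(h)\sum_k\frac1{\ell(\omega_k^2+1/4)}=\frac{B(h)}U.$$

The seminorm $\big(\sum_\tau h(s_\tau)^*Q_\tau h(s_\tau)\big)^{1/2}$ of the $k$th mode equals $(\hat h_k^*Q\hat h_k)^{1/2}$. By the triangle inequality,

$$\|h(0)\|^2\le\frac{B(h)}U,\qquad\sum_\tau h(s_\tau)^\top Q_\tau h(s_\tau)\le\frac{U-\Delta}{U}B(h). \tag{11}$$

Thus $A(h)\ge\Delta B(h)/U$, and (10) yields

$$E\ge\frac\Delta UB(h)+\Delta\|\bar y\|^2\ge\frac\Delta2\|y_0\|^2. \tag{12}$$

If $E=0$, then $y$ vanishes throughout the period, so $Y_0=0$. Thus $S$ preserves a positive definite quadratic form, and all its eigenvalues have modulus one.

**The explicit bound.** If $m_{-1}=0$, then $y_0=x_0$ and $p_0=x_0/2$. Applying (9) to the constant function $x_0$ gives

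$$E=-h(0)\cdot x_0-A(\bar y,x_0)-A(h,x_0).$$

By (10)–(12) and Cauchy–Schwarz, the absolute values of the three terms are at most $\|x_0\|$ times, respectively,

$$\sqrt{E/\Delta},\qquad\sqrt{UE},\qquad\big(\sqrt{\ell/4}+\sqrt U\big)\sqrt{B(h)}\le2U\sqrt{E/\Delta}.$$

Since $U\ge\max(1,\Delta)$, we get $E\le16U^2\|x_0\|^2/\Delta$. Applying (12) to the period that starts at $Y_n$ gives $\|y_n\|^2\le32U^2\|x_0\|^2/\Delta^2$. Finally, $x_{nK}=\beta^{n/2}y_n$. ∎

## C PROOF OF THEOREM 3

All lower bounds use $H_0=K\operatorname{diag}(\mu,L)$ and $H_i=0$ for $i>0$. We may assume $\rho<1$.

For SGDM with $b=0$ and any permutations, a period multiplies the two coordinates by $1-K\eta\mu$ and $1-K\eta L$. Then $\rho\ge(\kappa-1)/(\kappa+1)$, which implies the first two lower bounds. So we may assume $\beta>0$ in C.1 and C.2.

**Lemma 2.** *Let $0\le\beta<1$, $q>0$ and $0\le\beta\chi\le1$. The polynomial*

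$$\psi(\zeta)=(\zeta-1)(\zeta-\beta)+(1-\beta)q\zeta+\beta\chi q^2$$

*has a root of modulus at least $\max\{\sqrt\beta,\,1-5q\}$.*

*Proof.* The product of the roots is at least $\beta$. If $5q>1-\beta$, then $\sqrt\beta>1-5q$ and we are done. Otherwise $\psi(1-2q)\le5q^2-(1-\beta)q\le0$, so some real root is at least $1-2q$. ∎

### C.1 FIXED ORDER

Take $\ell=4/\sqrt\kappa$. Since $\kappa(\ell/4)\tanh(\ell/4)<1$, some $\Gamma$ satisfies $\ell/4<\Gamma\mu\le\Gamma L<U$. Theorem 2 gives $\rho=e^{-2/\sqrt\kappa}$.

For the lower bound, the two coordinates have characteristic polynomial (2) with parameters $q$ and $\kappa q$. All roots have modulus at most $\rho$. Hence $\beta\le\rho^2$, and both polynomials are nonnegative at $\pm\rho$. Evaluating the first at $\rho$ and the second at $-\rho$ gives

$$\kappa\le\frac{(1+\rho)(\rho+\beta)}{(1-\rho)(\rho-\beta)}\le\Big(\frac{1+\rho}{1-\rho}\Big)^2.$$

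### C.2 RESHUFFLING: LOWER BOUND

In the coordinate with average curvature $\lambda$, the single kick has a uniform position $\tau$ and strength $K\lambda w_\tau$. With $q=\Gamma\lambda$, the expectation of (3) is

$$\begin{pmatrix}1-q&-q\,\mathbb Ee^{-\sigma}\\ q\beta\,\mathbb Ee^{\sigma}&\beta(1+q)\end{pmatrix}.$$

Its characteristic polynomial is $\psi$, with $\chi=\mathbb E\cosh(\sigma-\sigma')-1$ for an independent copy $\sigma'$ of $\sigma$. Note that $\nu\ell^2\le\chi\le1/\beta$.

By independence of the periods and Jensen's inequality, $\rho$ is at least the spectral radius of this matrix. Put $g=1-\rho$. Lemma 2 at $\lambda=\mu$ gives

$$g\le1-\beta,\qquad g\le5\Gamma\mu.$$

Now take $\lambda=L$.

- If $\beta\le1/2$, we use that the trace exceeds $-2$. This gives $\Gamma L<(3+\beta)/(1-\beta)\le7$, so $g\le35/\kappa$.
- If $\beta>1/2$, we use that the determinant $\beta(1+\chi\Gamma^2L^2)$ is below one. Since $\ell\ge1-\beta$,

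$$(\Gamma L)^2<\frac{2(1-\beta)}{\nu\ell^2}\le\frac2{\nu g},\qquad\text{so}\qquad g^3\le\frac{50}{\nu\kappa^2}.$$

This proves (5). For SGDM, $\nu\ge1/16$ and $g\le1$, so both cases give $g\le11\kappa^{-2/3}$.

### C.3 RESHUFFLING: UPPER BOUND

Run SGDM with $\ell=c_0\kappa^{-2/3}$ and $\Gamma=\ell/\mu$, where $c_0$ is a small absolute constant. All implicit constants below are absolute.

Use the curve $y$ of Appendix B, with time rescaled so that a period is $[0,1]$. Then $p=y'$ obeys $dp=-dP\,y$. Here the matrix-valued measure $P$ has atoms $\ell Q_\tau$ at $\tau/K$ and density $-\ell^2I/4$. Let $R$ have the same atoms and density $+\ell^2I/4$. Their total masses

$$\bar P=\ell Q-\ell^2I/4,\qquad\bar R=\ell Q+\ell^2I/4$$

do not depend on the permutation. We have $\bar R/2\preceq\bar P\preceq\bar R$ and $\varepsilon:=\|\bar R\|\le2\kappa\ell^2\le2c_0^2$. Define

$$\|h\|_R^2=\int h^\top dR\,h,\qquad |(y,p)|_*^2=y^\top\bar Ry+\|p\|^2.$$

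**Step 1: one period.** Normalize $|Y_0|_*=1$. Cauchy–Schwarz gives $|\int_Jk^\top dP\,h|\le\|k\|_R\|h\|_R$ on every interval $J$. In particular,

$$\|p(t)-p_0\|\le\sqrt\varepsilon\,\|y\|_R.$$

Minkowski's inequality, applied to $y(t)-y_0=\int_0^1\mathbf 1_{t>u}\,p(u)\,du$, gives

$$\|y-y_0\|_R\le\sqrt\varepsilon\,\sup\|p\|.$$

For $\varepsilon\le1/4$, these two bounds imply $\sup\|p\|\le2$, $\|y-y_0\|_R\le2\sqrt\varepsilon$ and $\|y\|_R\le2$. Therefore

$$y_1=y_0+p_0+e,\qquad p_1=p_0-\bar Py_0+e',$$

where $e=\int_0^1(p-p_0)\,dt$ and $e'=-\int dP\,(y-y_0)$ satisfy

$$\|e\|\le2\sqrt\varepsilon,\qquad\|e'\|\le2\varepsilon,\qquad|y_0\cdot e'|\le2\sqrt\varepsilon.$$

Let $S_\pi$ be the period map for the permutation $\pi$. In the operator norm induced by $|\cdot|_*$,

$$S_\pi=I+O(\sqrt\varepsilon),\qquad S_\pi-S_{\pi'}=O(\varepsilon). \tag{13}$$

Moreover, for small $\varepsilon$,

$$\Omega(S_\pi Y_0,Y_0)=\|p_0\|^2+y_0^\top\bar Py_0+e\cdot p_0-e'\cdot y_0\in[1/4,\,2]. \tag{14}$$

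**Step 2: an averaged energy.** Define the Cayley transforms $X_\pi=I-2(S_\pi+I)^{-1}$ and their mean $\bar X=\mathbb EX_\pi$. By (13), $X_\pi=O(\sqrt\varepsilon)$ and $X_\pi-\bar X=O(\varepsilon)$.

Write $W=(S_\pi+I)Y$ and $W'=(S_\pi+I)Y'$. Since $X_\pi W=(S_\pi-I)Y$ and $S_\pi$ preserves $\Omega$,

$$\Omega(X_\pi W,W')=\Omega(S_\pi Y,Y')+\Omega(S_\pi Y',Y).$$

This form is symmetric in $W,W'$. By (13) and (14), its value at $W'=W$ is within absolute factors of $|W|_*^2$. Averaging over $\pi$ shows that

$$V(W,W')=\Omega(\bar XW,W')$$

is an inner product with the same property.

Also, $V(W,\bar XW')=\Omega(\bar XW,\bar XW')$ is antisymmetric. So $\bar X$ is skew-adjoint for $V$, and $\bar S=2(I-\bar X)^{-1}-I$ is a $V$-isometry.

**Step 3: cancellation.** Since $S_\pi=2(I-X_\pi)^{-1}-I$, the resolvent identity gives

$$S_\pi=\bar S+2(I-\bar X)^{-1}(X_\pi-\bar X)(I-\bar X)^{-1}+O(\varepsilon^2).$$

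The middle term is $O(\varepsilon)$ and has mean zero. Hence, for an absolute constant $C$,

$$\mathbb E\,V(S_\pi Y,S_\pi Y)\le(1+C\varepsilon^2)\,V(Y,Y).$$

Iterating over independent periods and restoring the factor $\beta=e^{-\ell}$ gives

$$\rho^2\le\exp(-\ell+4C\kappa^2\ell^4)=\exp\big(-\ell(1-4Cc_0^3)\big)\le e^{-\ell/2}$$

for small enough $c_0$. This is the claimed bound with $c=c_0/4$.

### C.4 SAMPLING WITH REPLACEMENT

Take $b=0$ and $\eta=1/(KL)$. Since $\eta H_i\preceq I$, we have $\mathbb E\|x_{t+1}\|^2\le(1-\eta\mu)\mathbb E\|x_t\|^2$. This gives the upper bound.

For the lower bound, the sharp coordinate obeys

$$x_{t+1}=(1+b-\eta L)x_t-bx_{t-1}+\xi_t,$$

where the martingale differences $\xi_t$ satisfy $\mathbb E\xi_t^2=(K-1)\eta^2L^2\,\mathbb Ex_t^2$. As $\rho<1$, the mean recursion is stable. By the variance formula for an order-two autoregression, its squared impulse response sums to

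$$G=\frac{1+b}{(1-b)\eta L(2+2b-\eta L)}\ge\frac1{2(1-b)\eta L}.$$

Start from $x_0=x_{-1}=1$. Orthogonality of the $\xi_t$ gives

$$\sum_t\mathbb Ex_t^2=\sum_t(\mathbb Ex_t)^2+(K-1)\eta^2L^2G\sum_t\mathbb Ex_t^2.$$

The sums are finite and positive, so $(K-1)wL<2$, where $w=\eta/(1-b)$. Hence $Kw\mu<4/\kappa$.

Apply Lemma 2 to one step of the mean recursion in the flat coordinate, with $(\beta,q,\chi)$ replaced by $(b,w\mu,0)$. It gives

$$\rho\ge\max\{0,1-5w\mu\}^K\ge1-20/\kappa.\qquad∎$$

## D PROOF OF PROPOSITION 4

The lower bound follows from Theorem 1, and GA attains it by (2).

The scalar period matrix has determinant $\beta$. Its trace $D(q)$ is a polynomial of degree at most $K$ in $q=\Gamma\lambda$, and $\rho\le1$ exactly when $|D(q)|\le1+\beta$. Adding the first-order contributions of the kicks in (3) gives $D'(0)=-(1-\beta)$.

Markov's inequality states that a polynomial of degree at most $K$, bounded in absolute value by $M$ on an interval of length $a$, has derivative at most $2K^2M/a$ in absolute value there. Applied on $[0,q^\star]$, it gives $1-\beta\le2K^2(1+\beta)/q^\star$.

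For the stated schedule, the first buffer update can be written as $m\mapsto\beta(m+\lambda x/2)+\lambda x/2$. Split every other gradient addition into two halves as well. After a cyclic shift of the factors, the period matrix is $Z^K\operatorname{diag}(1,\beta)$. Here $Z$ consists of a half addition, a parameter step and another half addition.

The matrix $Z$ has determinant one, and both its diagonal entries equal $1-\eta\lambda/2$. By Cayley–Hamilton, both diagonal entries of $Z^K$ equal $T_K(1-\eta\lambda/2)$, where $T_K$ is the Chebyshev polynomial. Thus

$$D=(1+\beta)\,T_K(1-\eta\lambda/2),$$

and $\rho\le1$ for $0\le\eta\lambda\le4$. Comparing derivatives at zero gives $(1-\beta)\Gamma=(1+\beta)K^2\eta/2$. Therefore $q^\star=4\Gamma/\eta=2K^2(1+\beta)/(1-\beta)$. ∎
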